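\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{thrm}[subsubsection]{Theorem}
\newtheorem{lemma}[subsubsection]{Lemma}
\newtheorem{prop}[subsubsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[subsubsection]{Definition}
\newtheorem{ex}[subsubsection]{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\UU}{\mathbb{U}}
\DeclareMathOperator{\red}{red}

\title[Gr\"obner paths between marginal independence structures]{Sorting networks and the length of Gr\"obner paths between marginal independence structures of Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deligeorgaki, Markham, Misra and Solus represent the marginal independence structures of Bayesian networks on $n$ nodes by monomials, and connect the fibers of an associated toric ideal with a quadratic reduced Gr\"obner basis.
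We determine the order of the length of the resulting paths.
With the best choice of steps, reduction to normal form by this basis takes $\Theta(n\log n)$ steps in the worst case and $\Theta(n\log\log n)$ steps for almost all structures.
The first lower bound persists for every term order that refines generic weights additive over the nodes.
The second persists for every quadratic reduced Gr\"obner basis that places each node according to the preceding nodes only.
In contrast, every fiber has diameter $O(n)$ when the binomials may be used in both directions.
With the remaining moves of the same authors, the whole space has diameter $\Theta(n^2/d)$ if a move may relocate up to $d\le n$ nodes.
\end{abstract}

\maketitle

\section{Introduction}
In a Bayesian network, two variables are independent whenever they have no common ancestor in the underlying directed acyclic graph (DAG).
Joining all other pairs gives an undirected graph that records the marginal independence structure of the network \cite{TIL}.
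Following Deligeorgaki, Markham, Misra and Solus \cite{DMMS}, we call such a graph a \emph{UEC-representative}, since it stands for an \emph{unconditional equivalence class} (UEC) of DAGs.
We write $\UU^n$ for the set of these graphs on $[n]=\{1,\dots,n\}$.

Estimating a UEC-representative by local search requires moves that connect $\UU^n$.
In \cite{DMMS} each graph is encoded by a monomial, the monomials are grouped into the fibers of a monomial map, and a quadratic reduced Gr\"obner basis $T$ is given for the kernel of this map.
Two monomials in one fiber reduce to the same normal form, so $T$ connects every fiber \cite{DS,Stu}.
Four further moves connect all of $\UU^n$, and the Markov chain Monte Carlo method \texttt{GrUES} is built on these results.
The connectivity theorems of \cite{DMMS} give no bound on the length of the paths.
Asymptotic results on the fibers of a fixed ideal, such as those of Windisch \cite{Win}, do not supply one, because here the ideal grows with $n$.

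In this paper we find out how far these theorems can be made quantitative.
Paths of linear length always exist, but for almost all graphs no reduction by $T$ is that short.
Our results fall into three groups.

\subsection*{The worst case}
In Section~\ref{sec:matrices} we view a monomial with $k$ source nodes and $m=n-k$ other nodes as an $m\times k$ binary matrix.
A reduction by $T$ is then a comparator network that sorts every row.
Theorem~\ref{thm:worst} shows that, for all $k\ge2$ and $m\ge1$, the shortest reduction has length
\[
\Theta\bigl(k\log\min\{k,m+1\}\bigr)
\]
in the worst case.
On $n$ nodes this gives $\Theta(n\log n)$.
The usual lower bound for sorting networks concerns all $2^k$ binary inputs, so it would require exponentially many nodes.
Our example needs only $2k-1$ nodes.
It is based on the halving idea in Floyd's lower bound for merging networks \cite[\S5.3.4]{Knu}, while the upper bound uses the networks of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}.
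Theorem~\ref{thm:linear} extends the bound $\Omega(n\log n)$ to all \emph{linear} term orders, in which each node has its own ranking of the sources.

\subsection*{The typical case}
Theorem~\ref{thm:typical} shows that for almost all graphs in $\UU^n$ the shortest reduction by $T$ has length $\Theta(n\log\log n)$.
The lower bound holds for all \emph{sequential} term orders (Definition~\ref{def:orders}), which include the linear orders and the sorting order of Sturmfels \cite{Stu}.
The closest earlier result is due to Leighton, Ma and Suel \cite{LMS}, who found the same rate for networks that select the median of a random input.
There the network is fixed in advance.
Here it is chosen after all rows have been seen, and a sequential order may orient its comparators differently in each row.
To handle this, we turn a weighting argument of Alekseev \cite{Ale} into an exponential bound on the probability of any given output (Lemma~\ref{lem:cert}).

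\subsection*{Shortest paths}
In Section~\ref{sec:short} we allow the binomials to be used in both directions.
Every fiber with $k$ sources then has diameter $O(k)$, whatever the number of nodes (Theorem~\ref{thm:fiber}).
Hence reduction by $T$ is longer than necessary by a factor $\Omega(\log n)$ in the worst case and $\Omega(\log\log n)$ almost always.
The proof builds an in-place version of the linear-size superconcentrators of Valiant \cite{Val} and Pippenger \cite{Pip}.
The related gap between comparator networks and general circuits is studied by Asharov, Lin and Shi \cite{ALS}.
Finally, Theorem~\ref{thm:space} shows that the full set of moves gives $\UU^n$ a diameter between $n-1$ and $6n$.
This becomes $\Theta(n^2/d)$ if a move may relocate at most $d\le n$ nodes.

\section{UEC-representatives as Binary Matrices}
\label{sec:matrices}
This section recalls the constructions of \cite{DMMS} and translates them into the language of comparator networks.

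\subsection{Preliminaries}
All implied constants are absolute.
A statement holds for \emph{almost all} graphs in $\UU^n$ if the proportion of exceptions tends to zero as $n\to\infty$.

\begin{defn}
Let $I=\{i_1<\dots<i_k\}$ be a nonempty subset of $[n]$, and put $J=[n]\setminus I$ and $m=|J|$.
A \emph{UEC-monomial} with set of \emph{sources} $I$ is a product
\[
M=x_{i_1|A_1}\cdots x_{i_k|A_k},\qquad A_1\cup\dots\cup A_k=J.
\]
Its graph $\U(M)$ is the union of the \emph{cliques} $\{i_a\}\cup A_a$, $a\in[k]$.
\end{defn}

The graphs $\U(M)$ are exactly the UEC-representatives \cite[Theorem~2.3.4 and \S3.1]{DMMS}.
We identify $M$ with the binary matrix that has a row for each $v\in J$ and whose $a$-th column is the indicator vector of $A_a$.

A node in just one clique has that clique as its closed neighborhood, whereas a node in two cliques has two nonadjacent neighbors.
So the cliques are the closed neighborhoods that are complete, and the graph determines them.
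If every row has at least two ones, the graph also determines the sources, and $M$ is its only UEC-monomial.

Consider the monomial map $\phi(x_{i|A})=y_i\prod_{v\in A}\beta_v$.
The \emph{fiber} of $M$ is the set of monomials with the same image.
It consists of all matrices with the same sources and the same row sums.
The within-fiber moves of \cite{DMMS} are the following.

\begin{defn}
A \emph{transfer} from column $a$ to column $b$ removes a nonempty set $C\subseteq A_a\setminus A_b$ from $A_a$ and adds it to $A_b$.
Its \emph{size} is $|C|$, and it is \emph{forward} if $a<b$.
\end{defn}

We use two standard tail bounds.
By Hoeffding's inequality, a sum of $g$ independent fair bits differs from $g/2$ by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/g)$.
By Chernoff's inequality, if $Y$ is a sum of independent variables in $[0,\gamma]$ with $\mathbb EY\le\mu$, then $\mathbb P(Y\ge(1+\delta)\mu)\le\exp(-\delta^2\mu/(3\gamma))$ for $0<\delta\le1$.

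\subsection{Gr\"obner reduction and comparator networks}
The elements of the basis $T$ of \cite[Theorem~3.2.9]{DMMS} that apply to UEC-monomials are the Hibi relations \cite{Hib}
\[
\underline{x_{i|A}x_{j|B}}-x_{i|A\cap B}\,x_{j|A\cup B},\qquad i<j,\quad A\not\subseteq B,
\]
where the initial term is underlined.
The other elements of $T$ have a repeated source, or have one source in the set attached to the other.
A \emph{reduction step} therefore replaces $(A_a,A_b)$ by $(A_a\cap A_b,A_a\cup A_b)$ for some $a<b$.
This is the forward transfer of all of $A_a\setminus A_b$.
The \emph{normal form} of $M$ is the unique member of its fiber with $A_1\subseteq\dots\subseteq A_k$.

\begin{defn}
The \emph{reduction length} $\red(M)$ is the least number of reduction steps that lead from $M$ to its normal form.
\end{defn}

A \emph{comparator} $[a:b]$ acts on a vector by putting the smaller of two entries in position $a$ and the larger in position $b$.
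It is \emph{standard} if $a<b$.
A reduction step applies one standard comparator to every row.
Thus $\red(M)$ is the length of a shortest sequence of standard comparators that sorts all rows of $M$ into nondecreasing order.

\begin{ex}
\label{ex:four}
The monomial $x_{1|57}x_{2|7}x_{3|56}x_{4|5}$ and its normal form $x_{1|\emptyset}x_{2|5}x_{3|57}x_{4|567}$ have the matrices
\[
\begin{bmatrix}1&0&1&1\\0&0&1&0\\1&1&0&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&1&1&1\\0&0&0&1\\0&0&1&1\end{bmatrix}.
\]
The comparators $[1:3],[2:4],[1:2],[3:4]$ turn the first into the second.
\end{ex}

\begin{thrm}[Ajtai, Koml\'os and Szemer\'edi \cite{AKS}]
\label{thm:aks}
For each $k$ there is a sequence of $O(k\log k)$ comparators that sorts every vector of length $k$.
\end{thrm}

The next lemma lets us ignore the order of the columns when proving upper bounds.
It is a variant of the usual passage to standard comparators \cite[\S5.3.4]{Knu}.

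\begin{lemma}
\label{lem:reorder}
Suppose that $s$ comparators, with arbitrary permutations of the columns in between, turn the columns of $M$ into a chain under inclusion.
Then $\red(M)\le s+k-1$.
\end{lemma}

\begin{proof}
A comparator changes the multiset of columns by replacing two of them with their intersection and union.
Wherever these two columns stand, a standard comparator has the same effect on the multiset.
So $s$ standard comparators produce the same chain in some order.
One more comparator moves a largest column to the last position, another moves a largest remaining column to the position before it, and so on.
Comparators that change nothing are omitted.
\end{proof}

\subsection{Other term orders}
One may hope to shorten reductions by changing the term order.
We allow a different order for each set of sources $I$.
Let $\prec$ be a term order on $\mathcal R_I=\mathbb K[x_{i|A}:i\in I,\ A\subseteq J]$, and consider the reduced Gr\"obner basis of $\ker(\phi)\cap\mathcal R_I$.
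We call $\prec$ \emph{quadratic} if every basis element whose initial term divides a UEC-monomial has degree two.

For a quadratic order, a reduction step picks columns $a,b$ and redistributes $A_a\triangle A_b$ between them so that the monomial becomes as small as possible.
Let $\red_\prec(M)$ be the least number of such steps from $M$ to the smallest monomial in its fiber.

\begin{defn}
\label{def:orders}
Let $\prec$ be a term order on $\mathcal R_I$.
\begin{enumerate}
\item It is \emph{linear} if it refines a weight $w(x_{i_a|A})=\sum_{v\in A}c_{av}$, where $c_{1v},\dots,c_{kv}$ are distinct positive numbers for each $v\in J$.
\item It is \emph{sequential} if it is quadratic and $J$ can be ordered so that, in a step on columns $a,b$, the column receiving $v\in A_a\triangle A_b$ depends only on $a,b,v$ and the entries of the two columns in the rows before $v$.
\end{enumerate}
\end{defn}

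For a linear order, a divisor of a UEC-monomial is smallest in its fiber exactly when each row has its ones in its cheapest columns.
This can be tested on pairs of columns.
So a linear order is quadratic, and a step gives each node of $A_a\triangle A_b$ to the cheaper column.
In particular, linear orders are sequential.

\begin{ex}
The steps of $T$ are those of a linear order with $c_{1v}>\dots>c_{kv}$ for all $v$.
General linear orders arise when Sullivant's toric fiber product construction \cite{Sul} is applied with one factor for each row.
The sorting relations of \cite[Chapter~14]{Stu} list the nodes of $A_a$ and $A_b$ in increasing order, with multiplicity, and deal them alternately to the two columns.
This rule is sequential as well.
\end{ex}

\section{The Length of Gr\"obner Reductions}
We now determine the order of the reduction length, first in the worst case and then for almost all graphs.

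\subsection{The worst case}
A \emph{window} is an interval of $[k]$ of even length, with left half $L$ and right half $R$.
Its \emph{window row} is $0$ before $L$, $1$ on $L$, $0$ on $R$, and $1$ after $R$.

\begin{lemma}
\label{lem:window}
Suppose that a window row is sorted by steps that each pick two positions, and either do nothing or move a one from the earlier position onto a zero in the later position.
Then at least $|L|$ steps pick one position in $L$ and one in $R$.
\end{lemma}

\begin{proof}
The positions after $R$ hold ones throughout, since no zero lies to their right.
Hence a one that leaves $L$ lands in $R$.
The sorted row is zero on $L$, so $|L|$ ones must leave, and each step moves at most one of them.
\end{proof}

For positive integers $\ell$ and $t$, the \emph{dyadic windows} of $[2^t\ell]$ are the intervals
\[
\{j2^h\ell+1,\dots,(j+1)2^h\ell\},\qquad 1\le h\le t,\quad 0\le j<2^{t-h}.
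\]
There are $2^t-1$ of them.
At each level $h$ their left halves have total size $2^{t-1}\ell$.
A pair of positions joins the two halves of at most one dyadic window, namely the smallest one containing it.

\begin{thrm}
\label{thm:worst}
Let $k\ge2$ and $m\ge1$, and consider UEC-monomials with $k$ sources and $m$ other nodes.
\begin{enumerate}
\item One of them needs at least $\frac k4\lfloor\log_2\min\{k,m+1\}\rfloor$ forward transfers, and hence at least this many reduction steps, to reach its normal form.
\item All of them have reduction length $O(k\log\min\{k,m+1\})$.
\end{enumerate}
In particular, the largest reduction length on $n$ nodes is $\Theta(n\log n)$.
\end{thrm}

\begin{proof}
For (1), let $t=\lfloor\log_2\min\{k,m+1\}\rfloor$ and $\ell=\lfloor k/2^t\rfloor$, so that $2^t\ell\ge k/2$.
Take the window rows, of length $k$, of the $2^t-1\le m$ dyadic windows of $[2^t\ell]$.
Fill any remaining rows with ones.
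No row is zero, so this is a UEC-monomial.
By Lemma~\ref{lem:window} each window needs $|L|$ transfers between its halves, and no transfer serves two windows.
The total is at least $t2^{t-1}\ell\ge tk/4$.

For (2), Theorem~\ref{thm:aks} and Lemma~\ref{lem:reorder} suffice when $k\le m^3$.
Suppose that $k>m^3$, and put $g=m^2$.
Split the columns uniformly at random into $\lfloor k/g\rfloor$ groups of size $g$ and fewer than $g$ leftover columns.
Sort each group by Theorem~\ref{thm:aks}, using $O(k\log(m+1))$ comparators in all.
Then list the leftover columns first, followed by the smallest column of each group, the second smallest column of each group, and so on.

Consider a row with $pk$ ones, of which $X_j$ lie in group $j$.
Compare it with the sorted vector that has ones exactly in the last $\lceil gp\rceil$ columns of every group.
Their Hamming distance is at most
\[
H=g+\sum_j\bigl(|X_j-gp|+1\bigr).
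\]
Each $X_j$ is hypergeometric with mean $gp$ and variance at most $g/4$, so $\mathbb E|X_j-gp|\le m/2$.
The sum of $H$ over all rows therefore has expectation at most $m^3+(k/m)(m/2+1)\le 5k/2$.
Fix a splitting for which this sum is at most $5k/2$.

Call a one \emph{misplaced} if the sorted version of its row has a zero in that position.
A row within distance $H$ of some sorted vector is within distance $2H$ of its own sorted version, so it has at most $H$ misplaced ones.
A standard comparator never increases the number of misplaced ones in a row, and in an unsorted row some standard comparator decreases it.
So $5k/2$ further comparators sort all rows, and Lemma~\ref{lem:reorder} gives (2).
The last assertion follows by taking $k=\lceil n/2\rceil$ in (1).
\end{proof}

If the nodes rank the sources differently, one pair of columns may serve many windows.
Choosing the windows at random removes this advantage.

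\begin{thrm}
\label{thm:linear}
Let $|I|=k=2^t$ and $m\ge k$.
For every linear order $\prec$ on $\mathcal R_I$, some UEC-monomial $M$ with sources $I$ satisfies
\[
\red_\prec(M)\ge\bigl(\tfrac12-o(1)\bigr)k\log_2k,
\]
where the error term depends only on $k$.
For $n/4<k\le n/2$ this is $\Omega(n\log n)$.
\end{thrm}

\begin{proof}
In each row, number the columns from the most to the least expensive.
In this numbering, reduction steps move ones only to the right, and the row of the normal form is sorted.
Consider the dyadic windows of $[k]$ with $|L|\ge t^3$.
They form $h=t-O(\log t)$ levels.

For each of $k$ rows $v$, independently choose one of these windows, with probability $2|L|/(hk)$.
Let row $v$ be its window row in the numbering of $v$, and let $L_v,R_v$ be the sets of columns forming its halves.
Fill the other rows with ones.
For a pair $P$ of columns, put
\[
Y_P=\sum_v\frac{\mathbf 1[P\text{ meets both }L_v\text{ and }R_v]}{|L_v|}.
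\]
In each row, $P$ joins the halves of at most one candidate window.
So the summands are independent, lie in $[0,t^{-3}]$, and have mean at most $2/(hk)$.
Apply Chernoff's inequality with $\mu=2/h\ge2/t$ and $\delta=t^{-1/4}$ to get
\[
\mathbb P\bigl(Y_P\ge 2(1+\delta)/h\bigr)\le\exp\bigl(-\tfrac23t^{3/2}\bigr)=o(k^{-2}).
\]
For large $k$ we may therefore fix windows with $Y_P\le2(1+\delta)/h$ for all $P$.

Suppose that a reduction uses the pairs $P_1,\dots,P_s$.
By Lemma~\ref{lem:window}, each of the $k$ chosen rows contributes at least $1$ to $\sum_jY_{P_j}$.
Thus $k\le2s(1+\delta)/h$, as required.
\end{proof}

\subsection{Almost all UEC-representatives}
We first pass from random graphs to random matrices.
Call a set of sources \emph{balanced} if $|k-n/2|\le2\sqrt n$.
Call a matrix \emph{dense} if each row has at least $n/4-n^{2/3}$ ones.

\begin{lemma}
\label{lem:random}
Suppose that, uniformly over balanced sets $I$, a property fails for only $o(2^{km})$ of the dense matrices with sources $I$.
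Then almost all graphs in $\UU^n$ have a unique UEC-monomial, and this monomial has the property.
\end{lemma}

\begin{proof}
For balanced $I$, Hoeffding's inequality shows that all but $o(2^{km})$ of the $2^{km}$ matrices are dense.
For large $n$, a dense matrix has at least two ones in each row, so it is the only UEC-monomial of its graph.

Since $km=n^2/4-(k-n/2)^2$, the unbalanced sets account for at most $2^{n+n^2/4-4n}$ matrices in total.
This is negligible compared with the $2^{\lfloor n^2/4\rfloor}$ matrices for a single set of size $\lfloor n/2\rfloor$.
So almost all UEC-monomials have the property and are the only monomial of their graph.
The claim follows because there are no more graphs than monomials.
\end{proof}

The next lemma is the main step.
It shows that a short network sends very few inputs to any one output with many ones.
The case $U=\emptyset$ of the first part of the proof is Alekseev's argument \cite{Ale}.

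\begin{lemma}
\label{lem:cert}
Let $t\ge2$ and $0<u<r$.
Let $N$ be a sequence of at most $(r-u)\log_2t$ comparators, not necessarily standard.
If $y\in\{0,1\}^k$ has at least $r$ ones and $z$ is uniform on $\{0,1\}^k$, then
\[
\mathbb P\bigl(N(z)=y\bigr)\le\exp\Bigl(-\frac{u}{t2^t}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $U\subseteq[k]$ with $|U|\le u$.
As the comparators are applied, we attach nonempty subsets of $[k]\setminus U$ to exactly $k-|U|$ positions.
We maintain the following property: if the input vanishes on the set attached to a position, then the current entry in that position is zero.

Initially each $a\notin U$ carries $\{a\}$.
If the two positions of a comparator carry $Z$ and $Z'$, with $|Z|\le|Z'|$, attach $Z$ to the minimum and $Z\cup Z'$ to the maximum.
If only one of them carries a set, attach it to the minimum and nothing to the maximum.
If neither does, attach nothing.
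The property is preserved in each case.
Since $|Z|\,|Z\cup Z'|\le2|Z|\,|Z'|$, each comparator at most doubles the product of the sizes of the attached sets.
At the end this product is at most $t^{r-u}$.

At least $r-u$ of the positions where $y$ equals one carry a set, so one of these sets has size at most $t$.
We have thus found a nonempty set $Z$, disjoint from $U$ and of size at most $t$, on which no preimage of $y$ vanishes.

Now start with $U=\emptyset$, add the set $Z$ to $U$, and repeat until $|U|>u$.
This gives at least $u/t$ pairwise disjoint sets of size at most $t$, and every preimage of $y$ has a one in each.
By independence, the probability of this is at most $(1-2^{-t})^{u/t}$.
\end{proof}

\begin{thrm}
\label{thm:typical}
Fix a sequential order $\prec$ on each ring $\mathcal R_I$.
Almost all graphs in $\UU^n$ have a unique UEC-monomial $M$, and it satisfies
\[
\red_\prec(M)\ge\bigl(\tfrac14-o(1)\bigr)\,n\log_2\log_2n.
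\]
For the basis $T$, almost all graphs have $\red(M)=\Theta(n\log\log n)$.
\end{thrm}

\begin{proof}
By Lemma~\ref{lem:random}, we may fix a balanced set $I$ and consider a matrix $X$ of independent fair bits.
Put
\[
r=n/4-n^{2/3},\qquad u=n^{7/8},\qquad t=\lfloor\tfrac14\log_2n\rfloor,\qquad s=\lfloor(r-u)\log_2t\rfloor.
\]
Then $s=(\frac14-o(1))n\log_2\log_2n$, and $u/(t2^t)\ge\sqrt n$ for large $n$.

Fix a dense matrix $Y$ and a sequence of at most $s$ pairs of columns.
Apply the redistribution rule of $\prec$ to $X$ along this sequence, and reveal the rows in the order given by Definition~\ref{def:orders}.
By induction along the sequence, the initial values of the rows before $v$ determine the values of these rows at all times.
They therefore determine, at every step, which column would receive $v$.
Conditionally on these rows, row $v$ is thus a uniform vector passing through a fixed sequence of at most $s$ comparators.
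By Lemma~\ref{lem:cert}, it ends as row $v$ of $Y$ with probability at most $e^{-\sqrt n}$.
Hence $X$ ends as $Y$ with probability at most $e^{-m\sqrt n}$.

There are at most $(s+1)n^{2s}$ sequences.
The normal form of a dense matrix is dense and is determined by the row sums, so there are at most $n^m$ such normal forms.
Since $m\sim n/2$, we obtain
\[
\mathbb P\bigl(X\text{ is dense and }\red_\prec(X)\le s\bigr)\le(s+1)\,n^{2s+m}e^{-m\sqrt n}=o(1).
\]
This proves the lower bound, which includes the case of $T$.

For the upper bound, put $g=\lceil\ln^4n\rceil$ and $\Delta=\sqrt{2g\ln n}$.
Split the columns into groups of size $g$ and fewer than $g$ leftover columns.
By Hoeffding's inequality, with probability at least $1-2n^{-2}$ every row has between $g/2-\Delta$ and $g/2+\Delta$ ones in every group.
Assume this, and sort each group by Theorem~\ref{thm:aks}.
This takes $O(n\log\log n)$ comparators.

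All but $2\Delta+1$ columns of each group now equal $\emptyset$ or $J$.
Including the leftover columns, at most
\[
(k/g)(2\Delta+1)+g=O(n/\log^{3/2}n)
\]
columns differ from $\emptyset$ and $J$.
Sorting these by Theorem~\ref{thm:aks} takes $O(n)$ comparators and turns all columns into a chain.
Lemma~\ref{lem:reorder} completes the proof.
\end{proof}

\section{Shortest Paths between UECs}
\label{sec:short}
We show next that the superlinear bounds above are caused by the direction of the steps.
We treat a single fiber first and then the whole space.

\subsection{The diameter of a fiber}
A \emph{$T$-move} is a reduction step or its inverse, so every $T$-move is a transfer.
With such moves, the rows can use the same pairs of columns and yet be routed independently.

\begin{defn}
A \emph{scheme} on $[k]$ is a sequence of transpositions.
It \emph{realizes} every permutation obtained by applying a subsequence in order.
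It is \emph{universal} if, for all $X,Y\subseteq[k]$ of equal size, it realizes a permutation taking $X$ to $Y$.
\end{defn}

\begin{lemma}
\label{lem:scheme}
Let $M$ and $M'$ lie in one fiber.
Suppose that a scheme of length $s$ realizes, for each $v$, a permutation taking row $v$ of $M$ to row $v$ of $M'$.
Then $M$ and $M'$ are joined by at most $2s$ $T$-moves.
\end{lemma}

\begin{proof}
Run through the scheme, letting each row use its own subsequence.
A transposition changes only two columns and preserves their intersection and union.
So the matrices before and after it reduce to a common matrix in at most one step each.
\end{proof}

This already gives an explicit gap.
For $k=2^t\ge2$, let $M_k$ be the monomial on $2k-1$ nodes whose rows are the window rows of the $k-1$ dyadic windows of $[k]$.
Example~\ref{ex:four} shows $M_4$.

\begin{prop}
We have $\red(M_k)=\frac k2\log_2k$, although $M_k$ is joined to its normal form by at most $4k-6$ $T$-moves.
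\end{prop}

\begin{proof}
The lower bound on $\red(M_k)$ is the case $\ell=1$ of the count in Theorem~\ref{thm:worst}.
For the upper bound, apply $[a:a+k/2]$ for all $a\le k/2$.
This sorts the row of the largest window and changes no other row.
On each half of the columns, every row is now constant or a row of $M_{k/2}$, and we continue by induction.

Let $\Sigma_2$ consist of $(1\ 2)$.
Let $\Sigma_k$ consist of the transpositions $(a\ \ a+k/2)$ for $a\le k/2$, then $\Sigma_{k/2}$, and then the same $k/2$ transpositions again.
Its length is $2k-3$.
We claim that it realizes the exchange of the halves of any dyadic window.
For the largest window, use the first round.
For a window in the first half, use $\Sigma_{k/2}$.
For a window in the second half, use $\Sigma_{k/2}$ between the two full rounds.
This exchange sorts the window row, so Lemma~\ref{lem:scheme} applies.
\end{proof}

For general fibers we need universal schemes.
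As in Pippenger's construction \cite{Pip} (see also \cite{ALS}), an expander corrects most of the errors, and a concentrator \cite{Pin} gathers the rest in a small set.
A scheme has no spare positions, so we use two additional recursive calls to clear room in that set and to restore it.

\begin{lemma}
\label{lem:universal}
There is a universal scheme on $[k]$ of length $O(k)$.
\end{lemma}

\begin{proof}
Let $\omega(k)$ be the least length of a universal scheme.
We regard a graph as a scheme by listing its edges in any order.
It realizes the product of the transpositions in any of its matchings.
In particular the complete graph is universal, so $\omega(k)\le20k$ for $k\le40$.

Let $k>40$, $\varepsilon=10^{-4}$ and $p=\lfloor k/8\rfloor\ge k/10$.
Fix disjoint sets $S_1,S_2\subseteq[k]$ of size $p$, and put $S=S_1\cup S_2$.
We need two graphs.
\begin{enumerate}
\item A graph $G$ on $[k]$, with $O(k)$ edges, that has an edge between any two disjoint sets of size at least $\varepsilon k$.
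Draw $\lceil2k/\varepsilon^2\rceil$ independent uniform pairs from $[k]^2$ and discard loops.
The probability of failure is at most $3^ke^{-2k}<1$.
\item A bipartite graph $H$, with at most $3k$ edges, in which every subset of $[k]\setminus S$ of size at most $2\varepsilon k$ can be matched into $S_1$.
Let each point outside $S$ choose three independent uniform neighbors in $S_1$.
The probability that Hall's condition fails for some set of size $j\le2\varepsilon k$ is at most
\[
\binom kj\binom pj\Bigl(\frac jp\Bigr)^{3j}\le\Bigl(\frac{e^2kj}{p^2}\Bigr)^j\le(200e^2\varepsilon)^j<5^{-j},
\]
and these bounds sum to less than one.
\end{enumerate}
Let $\Sigma$ be a shortest universal scheme on $S$, and let $\overline\Sigma$ be its reversal.
We claim that the concatenation $G,\Sigma,H,\Sigma,H,\overline\Sigma$ is universal.

Let $|X|=|Y|$.
Exchange along a maximal matching of $G$ between $X\setminus Y$ and $Y\setminus X$, and call the resulting set $X'$.
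The sets $X'\setminus Y$ and $Y\setminus X'$ have equal size and no edge between them.
Hence $D=X'\triangle Y$ has fewer than $2\varepsilon k\le p$ elements.

The first copy of $\Sigma$ realizes a permutation $\sigma$ of $S$ that takes $D\cap S$ into $S_2$.
The first copy of $H$ realizes an involution $\tau$ that takes $D\setminus S$ into $S_1$ and fixes $S_2$.
Then $\tau\sigma(D)\subseteq S$, so the sets $\tau\sigma(X')$ and $\tau\sigma(Y)$ agree outside $S$.
They have equal size, so the second copy of $\Sigma$ takes the former to the latter.
Finally, $H$ and $\overline\Sigma$ realize $\tau^{-1}$ and $\sigma^{-1}$, and we arrive at $Y$.

Thus $\omega(k)\le ck+3\omega(2p)$ for an absolute constant $c$.
Since $2p\le k/4$, induction gives $\omega(k)\le\max\{20,4c\}\,k$.
\end{proof}

We obtain a quantitative form of \cite[Corollary~3.2.10]{DMMS} that is optimal up to a constant factor.

\begin{thrm}
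\label{thm:fiber}
Any two UEC-monomials in a fiber with $k$ sources are joined by $O(k)$ $T$-moves, independently of $n$.
If $2\le k<n$, some pair requires at least $\lfloor k/2\rfloor$ transfers.
\end{thrm}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:scheme} and~\ref{lem:universal}.
For the lower bound, take a row with $\lfloor k/2\rfloor$ ones that occupy disjoint positions in the two monomials.
A transfer moves at most one of these ones.
\end{proof}

\subsection{The diameter of the space of all UECs}
Besides transfers, \cite[\S4]{DMMS} uses four moves.
An \emph{out-of-fiber-add} copies a node of one column into another, and an \emph{out-of-fiber-delete} is its inverse.
A \emph{merge} replaces $x_{i|A}x_{j|A}$ by $x_{i|A\cup\{j\}}$, and a \emph{split} is its inverse.
Each move may be applied to any UEC-monomial of the current graph.
By \cite[Theorem~4.3.1]{DMMS}, these moves connect $\UU^n$.

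Let $\Gamma(n,d)$ be the diameter of $\UU^n$ under these moves when transfers have size at most $d$.
The algebraic moves of \cite{DMMS} correspond to $d=n$.
The pseudocode for \texttt{GrUES} in \cite[\S5.2]{DMMS} relocates one node at a time and corresponds to $d=1$.

\begin{thrm}
\label{thm:space}
For $n\ge4$ and $1\le d\le n$,
\[
n-1\le\Gamma(n,n)\le6n
\qquad\text{and}\qquad
\frac{n^2}{128d}\le\Gamma(n,d)\le\frac{12n^2}{d}.
\]
\end{thrm}

\begin{proof}
We start with the upper bounds, indexing columns by their sources.
Let $\mathcal H_h$ consist of an isolated node $h$ and a complete graph on the other nodes.
Given a UEC-monomial with $k\ge2$, choose two sources $f$ and $h$.
At most $n-k$ adds make $A_f=J$, and at most $n-k$ deletes then make $A_h=\emptyset$.

For each other source $j$ in turn, transfer $A_j$ from column $f$ to column $h$, unless it is empty.
Then merge $h$ with $j$, and transfer $A_j\cup\{j\}$ from column $h$ to column $f$.
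Afterwards $j$ is no longer a source, $A_f$ again contains all nonsources, and $A_h=\emptyset$.
We reach $\mathcal H_h$ in at most $2(n-k)+3(k-2)\le3n-6$ moves.
If $k=1$, we first split, and use at most $2n-3\le3n-6$ moves.

To go from $\mathcal H_h$ to $\mathcal H_{h'}$, choose the other source $f\ne h'$ and transfer $h'$ to column $h$.
Then regard $h'$ as the source of the clique $\{h,h'\}$ and transfer $h$ to column $f$.
So $\Gamma(n,n)\le6n-10$.
Every transfer is a succession of at most $\lceil n/d\rceil\le2n/d$ transfers of size at most $d$, which gives $\Gamma(n,d)\le12n^2/d$.

A move changes the number of cliques by at most one.
So the complete and empty graphs are at least $n-1$ moves apart.

For the remaining bound, view the cliques of a graph $\U$ as vertices of the cube $\{0,1\}^n$.
Let $\Phi(\U)$ be the least number of edges in a subtree of the cube that contains them all.
The complete graph has $\Phi=0$.
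After a move, the new cliques can be joined to old ones by paths of total length at most $2d$.
So a move increases $\Phi$ by at most $2d$.

Choose $k=2^t$ with $n/4<k\le n/2$.
Label $k$ sources by the vectors $a\in\mathbb F_2^t$ and $k$ other nodes by the vectors $v\in\mathbb F_2^t$.
Put $v\in A_a$ when $a\cdot v=0$, and put all remaining nodes in every column.
This is a UEC-monomial, since $A_0=J$.
Any two of its cliques are at distance at least $k/2$ in the cube.
A closed walk around a tree containing them uses each edge twice and has length at least $k\cdot k/2$.
Hence $\Phi\ge k^2/4>n^2/64$, and this graph is at least $n^2/(128d)$ moves from the complete graph.
\end{proof}

\subsubsection*{Summary and conclusions}
Both connectivity theorems of \cite{DMMS} hold with paths of linear length, and no smaller order is possible.
Within a fiber, linear length almost always requires that some binomials of $T$ be used against the term order.
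In the whole space, it requires transfers of linear size.
These are statements about distances, and they give no upper bound on a mixing time.
The constants coming from Theorem~\ref{thm:aks} and Lemma~\ref{lem:universal} are large, and we have not tried to reduce them.

Our lower bounds cover linear orders in the worst case and sequential orders in the typical case.
We have not proved them for all term orders.
It remains open whether some quadratic order that is not sequential reduces every UEC-monomial in $O(n)$ steps.

\begin{thebibliography}{99}
\bibitem{AKS} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3:1--19, 1983.
\bibitem{Ale} V.~E. Alekseev. Sorting algorithms with minimum memory. \emph{Kibernetika}, 5:99--103, 1969.
\bibitem{ALS} G.~Asharov, W.-K. Lin and E.~Shi. Sorting short keys in circuits of size $o(n\log n)$. arXiv:2010.09884, 2020.
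\bibitem{DMMS} D.~Deligeorgaki, A.~Markham, P.~Misra and L.~Solus. Combinatorial and algebraic perspectives on the marginal independence structure of Bayesian networks. arXiv:2210.00822, 2022.
\bibitem{DS} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.}, 26:363--397, 1998.
\bibitem{Hib} T.~Hibi. Distributive lattices, affine semigroup rings and algebras with straightening laws. \emph{Adv. Stud. Pure Math.}, 11:93--109, 1987.
\bibitem{Knu} D.~E. Knuth. \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}. Addison-Wesley, 2nd edition, 1998.
\bibitem{LMS} T.~Leighton, Y.~Ma and T.~Suel. On probabilistic networks for selection, merging, and sorting. \emph{Theory Comput. Syst.}, 30:559--582, 1997.
\bibitem{Pin} M.~S. Pinsker. On the complexity of a concentrator. In \emph{7th International Teletraffic Congress}, 1973.
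\bibitem{Pip} N.~Pippenger. Self-routing superconcentrators. \emph{J. Comput. System Sci.}, 52:53--60, 1996.
\bibitem{Stu} B.~Sturmfels. \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.
\bibitem{Sul} S.~Sullivant. Toric fiber products. \emph{J. Algebra}, 316:560--577, 2007.
\bibitem{TIL} J.~Textor, A.~Idelberger and M.~Li\'skiewicz. Learning from pairwise marginal independencies. In \emph{Uncertainty in Artificial Intelligence}, 2015. arXiv:1508.00280.
\bibitem{Val} L.~G. Valiant. Graph-theoretic properties in computational complexity. \emph{J. Comput. System Sci.}, 13:278--285, 1976.
\bibitem{Win} T.~Windisch. Rapid mixing and Markov bases. arXiv:1505.03018, 2015.
\end{thebibliography}

\end{document}
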